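# ON OPTIMAL STATIONARY I-POLICIES IN FINITE AVERAGE COST MARKOVIAN DECISION PROCESSES WHEN REVEALING SIGNALS HAVE BOUNDED VALUE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Markovian decision process with incomplete state information can be controlled through the conditional distribution of its state. Kurano [11, Theorem 3] considered finite models whose transition and signal probabilities are positive and close to uniform. He proved that the average cost optimality equation has a bounded solution, that a stationary information policy (I-policy) is optimal, and that the normalized discounted costs converge.

Weaker or different hypotheses were given by Platzman [12], Borkar [5], Hsu, Chuang and Arapostathis [10], Demirci, Kara and Yüksel [7], and recently Hsu [9]. Some of these allow infinite state or action sets, which we do not. For finite models they all give a bounded solution of the equation. They therefore require the discounted relative costs to be uniformly bounded [8], and the optimal average cost to be constant. In particular, they do not contain Blackwell's theorem [4] that every completely observed finite process has an optimal stationary policy. For general finite models there are results on ε-optimal policies [6], [13], but an optimal policy need not exist.

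In this paper we remove both requirements. Call a signal *private* if only one state can emit it. We assume that the measuring system has a refinement in which every recurrent state has a private signal, and that using this refinement for one stage saves an amount bounded in the discount factor. We then prove that a nonrandomized stationary I-policy is optimal at every initial information (Theorem 3).

The assumption holds whenever the relative costs are bounded, and so in every finite model covered by the sufficient conditions above. It also holds for an arbitrary law of motion if every state has a private signal, or if the state can be inspected at a price. The optimality equation is replaced by an inequality, and an example shows that this is unavoidable.

We do not claim that the assumption is necessary for a single model. As a condition on the measuring system, however, the result is exact. A measuring system admits an optimal stationary I-policy for all laws of motion and costs if and only if every state has a private signal (Theorem 4).

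We use the vanishing discount method of Ross [14], with an inequality as in Schäl [16]. Private signals are the revelations of Belly et al. [3]. The closest work on their average cost is that of Asadi, Chatterjee and Lurie [1], who study approximation of the value. Observing the process only at private signals does not by itself settle existence. It gives a finite-state problem with compact action sets, and such problems may have no optimal policy (Bather [2]).

## 2. Definitions and notations

The sets $S=\{1,\dots,N\}$, $A$ and $M$ of states, actions and signals are finite. Action $a_t$ in state $s_t$ costs $c(s_t,a_t)$. The next state is drawn from the *law of motion* $q^s(\cdot/s_t,a_t)$. The signal $m_{t+1}$ is then drawn from the *measuring system* $q^m(\cdot/s_{t+1},a_t)$, which in [11] does not depend on the action. After an affine change we may assume $0\le c\le1$.

Let $\mathcal X=P(S)$ be the set of probabilities on $S$, and let $e_s$ be the unit mass at $s$. Put $c(x,a)=\sum_sx_sc(s,a)$. The probability $p(m/x,a)$ of the signal $m$ and the posterior $T_{am}x\in\mathcal X$ are defined by
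$$p(m/x,a)\,[T_{am}x]_{s'}=\sum_s x_s\,q^s(s'/s,a)\,q^m(m/s',a),$$
with $T_{am}x=x$ if $p(m/x,a)=0$. The information evolves by $x_{t+1}=T_{a_tm_{t+1}}x_t$. We write
$$Q_a\varphi(x)=\sum_m\varphi(T_{am}x)\,p(m/x,a).$$

A *policy* $\omega$ chooses actions, possibly at random, from the initial information and the past actions and signals. A *stationary I-policy* is a Borel map $\pi:\mathcal X\to A$, used as $a_t=\pi(x_t)$. Let
$$g_\beta(x)=\inf_\omega E_x^\omega\sum_{t\ge0}\beta^tc(s_t,a_t),\qquad \gamma_\beta=(1-\beta)g_\beta,\qquad v_\beta(s)=g_\beta(e_s),$$
$$G(x,\omega)=\limsup_{n\to\infty}\frac1nE_x^\omega\sum_{t<n}c(s_t,a_t).$$
A policy is *optimal* if it minimizes $G(x,\cdot)$ for every $x$.

**LEMMA 1** (see [15], [11]). *The function $g_\beta$ is concave, $0\le\gamma_\beta\le1$, and $|\gamma_\beta(x)-\gamma_\beta(y)|\le\sum_s|x_s-y_s|$. Moreover*
$$g_\beta(x)=\min_a\{r_\beta(x,a)+Q_ag_\beta(x)\},\qquad r_\beta(x,a)=c(x,a)-Q_a\gamma_\beta(x)\in[-1,1].\tag{1}$$
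*The stationary I-policy $\pi_\beta$ which takes the first minimizing action attains $g_\beta$.*

Equation (1) is the discounted functional equation, rearranged. The first sentence holds because $\gamma_\beta$ is an infimum of linear functions with coefficients in $[0,1]$.

Let $R$ be the set of states which are recurrent for the chain $q^s(s'/s,u(s))$ for at least one map $u:S\to A$. Put $S_{am}=\{s: q^m(m/s,a)>0\}$. The signal $m$ is *private* to $s$ under $a$ if $S_{am}=\{s\}$. A measuring system is *revealing* if every state of $R$ has a private signal under every action.

A *refinement* of $q^m$ is a measuring system $\hat q$, with a finite signal set $\hat M$, whose image under some map $\hat M\to M$ is $q^m$. Let $\hat Q_a$ be the operator $Q_a$ formed with $\hat q$.

**CONDITION (I).** *There are a revealing refinement $\hat q$ and a constant $C\ge0$ such that*
$$g_\beta(x)\le C+\hat Q_ag_\beta(x)\qquad\text{for all }x\in\mathcal X,\ a\in A,\ 0<\beta<1.\tag{2}$$

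On both sides, $g_\beta$ is the cost of the original model. Thus (2) bounds the saving from a single refined observation.

## 3. The existence of an optimal stationary I-policy

Suppose that $\gamma_\beta\to\gamma$ along a sequence $\beta\to1$. Multiplying (1) by $1-\beta$ gives $\gamma=\min_aQ_a\gamma$. Hence the set
$$A(x)=\{a: Q_a\gamma(x)=\gamma(x)\}$$
is not empty. We begin with a standard verification argument.

**THEOREM 1.** *Let $\gamma$ be such a limit. Suppose that a Borel function $f:\mathcal X\to[0,F]$, with $F<\infty$, satisfies*
$$f(x)+\gamma(x)\ge\min_{a\in A(x)}\{c(x,a)+Q_af(x)\}\qquad\text{for all }x.\tag{3}$$
*Let $\pi^*(x)$ be the first minimizing action. Then*
$$E_x^{\pi^*}\sum_{t<n}c(s_t,a_t)\le n\gamma(x)+F\qquad\text{for all }x,n,\tag{4}$$
*and $G(x,\pi^*)=\gamma(x)=\inf_\omega G(x,\omega)$ for all $x$.*

**PROOF.** The map $\pi^*$ is Borel, and under it $\gamma(x_t)$ is a martingale. Summing (3) along the process gives (4). For a bounded sequence, the upper Abel limit does not exceed the upper Cesàro limit. Hence $G(x,\omega)\ge\gamma(x)$ for every $\omega$. Q.E.D.

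We now assume Condition (I) and construct $f$. Run the system with the refined signals, while the controller sees only their images $m_t$. Let $\mathcal G_t$ be generated by the states and refined signals up to time $t$. The policies used in the construction are nonrandomized, so $a_t$ is $\mathcal G_t$-measurable.

Let $t^+$ be the first time strictly after $t$ at which the refined signal is private. Put $\tau_1=0^+$ and $\tau_{k+1}=\tau_k^+$. Let $\delta>0$ be the least probability, over $s\in R$ and $a\in A$, that $s$ emits a private refined signal under $a$. Let $\kappa$ be the least positive value of $q^s$.

A *successor* of $(s,a)$ is a state $s'$ with $q^s(s'/s,a)>0$. We call $(s,a)$ *leaking* if it has a successor outside $R$.

**LEMMA 2.** *There is a constant $U$ such that, for every policy and initial state, the expected number of stages with a leaking pair is at most $U$. Moreover*
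$$E[t^+-t\mid\mathcal G_t]\le\Theta:=U+1/\delta.$$

**PROOF.** In the completely observed process, give reward 1 to leaking pairs and 0 to the others. By Blackwell [4], one map $u:S\to A$ maximizes the discounted reward among all policies, for all discount factors near 1. States recurrent under $u$ have only recurrent successors, so the expected total reward under $u$ is finite. Letting the discount factor tend to 1 gives $U$.

After a non-leaking pair, the next refined signal is private with conditional probability at least $\delta$. So the expected number of non-leaking stages in $[t,t^+)$ is at most $1/\delta$. Q.E.D.

**LEMMA 3.** *Under Condition (I), let $\pi_\beta$ be used from $x$. Then*
$$Ev_\beta(s_{\tau_1})\ge g_\beta(x)-C\Theta,\qquad E[v_\beta(s_{t^+})\mid\mathcal G_t]\ge v_\beta(s_t)-C\Theta.\tag{5}$$
*If $\theta$ is a bounded stopping time of the signals $m_t$, and $\sigma\ge\theta$ is a $(\mathcal G_t)$-stopping time with finite mean, then*
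$$Ev_\beta(s_\sigma)\le Eg_\beta(x_\theta)+E(\sigma-\theta).\tag{6}$$

**PROOF.** Let $\hat x_t$ be the information computed from the refined signals. By (2), $g_\beta(\hat x_t)+Ct$ is a submartingale under every policy. Since $\hat x_{\tau_1}=e_{s_{\tau_1}}$, optional stopping gives the first inequality of (5) for every policy and every initial information.

Given $\mathcal G_t$, the future is that of the system started in $s_t$, under the policy obtained by fixing the first $t$ signals. The second inequality therefore follows from the first.

For (6), put
$$J_t=E\Big[\sum_{j\ge t}\beta^{j-t}c(s_j,a_j)\,\Big|\,\mathcal G_t\Big].$$
The continuation policy uses only the original signals, so $J_t\ge v_\beta(s_t)$. Since $\pi_\beta$ attains $g_\beta$ everywhere, $E[J_t\mid m_1,\dots,m_t]=g_\beta(x_t)$. Finally,
$$E[J_{t+1}\mid\mathcal G_t]-J_t=(1-\beta)E[J_{t+1}\mid\mathcal G_t]-c(s_t,a_t)\le1.$$
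Thus $Ev_\beta(s_\sigma)\le EJ_\sigma\le EJ_\theta+E(\sigma-\theta)$, which is (6). Q.E.D.

The next estimate takes the place of the uniform bound on relative costs in [11, Theorem 2].

**THEOREM 2.** *Assume Condition (I). For every sequence $\beta\to1$ there are a subsequence and a constant $F$ such that, for every $n$,*
$$\limsup_{\beta}\ \sup_{x,\ \theta\le n}\big\{g_\beta(x)-E_x^{\pi_\beta}g_\beta(x_\theta)\big\}\le F.\tag{7}$$
*Here $\beta$ runs through the subsequence, and $\theta$ through the stopping times of the signals $m_t$.*

**PROOF.** Choose a subsequence along which each difference $v_\beta(s')-v_\beta(s)$ converges in $[-\infty,\infty]$. We can then assign *levels* $\ell(s)\in\{1,\dots,N\}$ so that this difference is bounded when $\ell(s')=\ell(s)$, and tends to $+\infty$ when $\ell(s')>\ell(s)$.

Let $b(s)=b_\beta(s)$ be the minimum of $v_\beta$ on the level of $s$. After discarding finitely many $\beta$, there are a constant $B$ and positive numbers $\Lambda_\beta\to\infty$ such that
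$$b\le v_\beta\le b+B,\qquad b(s')\ge b(s)+\Lambda_\beta\quad\text{if }\ell(s')>\ell(s).$$
With $H=B+C\Theta$, (5) gives
$$Eb(s_{\tau_1})\ge g_\beta(x)-H,\qquad E[b(s_{t^+})\mid\mathcal G_t]\ge b(s_t)-H.\tag{8}$$

Call $(s,a)$ an *exit* if it has a successor whose level differs from $\ell(s)$. An exit is *upward* if no successor has a lower level. The $k$-th *round* is the interval $[\tau_k,\tau_{k+1})$. Let $\rho_k$ be the first time in this round at which $(s_t,a_t)$ is an exit, with $\rho_k=\infty$ if there is none. This is a $(\mathcal G_t)$-stopping time. Put
$$Y_k=b(s_{\tau_{k+1}})-b(s_{\tau_k}).$$

The level cannot change before an exit is used. Hence, by (8),
$$Y_k=0\ \text{ on }\{\rho_k=\infty\},\qquad E[Y_k\mid\mathcal G_{\rho_k}]\ge-H\ \text{ on }\{\rho_k<\infty\}.\tag{9}$$
On $\{\rho_k=t\}$, the time $\tau_{k+1}$ is either $t+1$ or $(t+1)^+$, and $\mathcal G_{t+1}$ determines which. So there we also have $E[b(s_{\tau_{k+1}})\mid\mathcal G_{t+1}]\ge b(s_{t+1})-H$. Consequently
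$$E[Y_k\mid\mathcal G_{\rho_k}]\ge\kappa\Lambda_\beta-H\qquad\text{if the exit at }\rho_k\text{ is upward}.\tag{10}$$

Among the rounds $1,\dots,n$, let $\nu$ be the expected number which contain an exit. Let $\nu_+$ be the expected number whose first exit is upward. By (8)–(10), and by (6) with $\theta=0$,
$$g_\beta(x)-(n+1)H+\kappa\Lambda_\beta\nu_+\le Eb(s_{\tau_{n+1}})\le g_\beta(x)+(n+1)\Theta.$$
Therefore
$$\nu_+\le\frac{(n+1)(H+\Theta)}{\kappa\Lambda_\beta}.\tag{11}$$

Next let $\nu_-$ be the expected number of these rounds whose first exit is neither upward nor leaking. Such an exit has a successor of lower level which lies in $R$. With conditional probability at least $\kappa\delta$, the system moves there and emits a private refined signal, which ends the round.

Put $K=2/(\kappa\delta)$ and $\psi(s)=K^{N-\ell(s)}\in[1,K^N]$. In such a round,
$$E[\psi(s_{\tau_{k+1}})\mid\mathcal G_{\rho_k}]\ge\kappa\delta K\,\psi(s_{\tau_k})\ge\psi(s_{\tau_k})+1.$$
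A round without an exit leaves $\psi$ unchanged. Each remaining round lowers $\psi$ by at most $K^N$, and by Lemma 2 their expected number is at most $\nu_++U$. Summing the increments of $\psi$ gives $K^N\ge\nu_--K^N(\nu_++U)$. Hence
$$\nu\le\nu_-+\nu_++U\le(K^N+1)(1+U+\nu_+).\tag{12}$$

Finally let $\theta\le n$. Since $\tau_k\ge k$,
$$b(s_{\theta^+})=b(s_{\tau_1})+\sum_{k=1}^n1_{\{\tau_k\le\theta\}}Y_k,$$
and $\{\tau_k\le\theta\}\in\mathcal G_{\tau_k}$. By (6), (8) and (9),
$$Eg_\beta(x_\theta)\ge Eb(s_{\theta^+})-\Theta\ge g_\beta(x)-H-H\nu-\Theta.$$
For fixed $n$, (11) shows that $\nu_+\to0$ uniformly in $x$. By (12), (7) holds with
$$F=\Theta+H+H(K^N+1)(1+U),$$
which does not depend on $n$. Q.E.D.

We come to the main result.

**THEOREM 3.** *Let a finite model satisfy Condition (I), and put $\gamma(x)=\inf_\omega G(x,\omega)$. Then*

(a) *$\gamma=\min_aQ_a\gamma$, and (3) has a bounded nonnegative Borel solution;*

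(b) *there is an optimal stationary I-policy, and it satisfies (4) for some constant $F$;*

(c) *$\gamma_\beta\to\gamma$ uniformly as $\beta\to1$.*

The convergence in (c) is known for all finite models [13], but the proof gives it directly.

**PROOF.** Take any sequence $\beta\to1$. By Lemma 1 and the Ascoli–Arzelà theorem, it has a subsequence along which (7) holds and $\gamma_\beta$ converges uniformly. For the moment let $\gamma$ denote this limit.

Put $d(x,a)=Q_a\gamma(x)-\gamma(x)\ge0$ and $\eta_\beta=1-\beta+2\|\gamma_\beta-\gamma\|_\infty$. For $a=\pi_\beta(x)$, (1) gives $|Q_a\gamma_\beta(x)-\gamma_\beta(x)|\le1-\beta$. Hence, for this action,
$$d(x,a)\le\eta_\beta,\qquad c(x,a)-\gamma(x)\le r_\beta(x,a)+\eta_\beta.\tag{13}$$

Define Borel functions by $f_0=0$ and
$$f_{n+1}(x)=\max\Big\{0,\ \min_{a\in A}\big[c(x,a)-\gamma(x)+n\,d(x,a)+Q_af_n(x)\big]\Big\}.\tag{14}$$
By induction, $f_n$ is nondecreasing in $n$.

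Fix $n$, use $\pi_\beta$ from $x$, and let $\theta\le n$ be the first $t$ with $f_{n-t}(x_t)=0$. For $t<\theta$, (13) and (14) give
$$f_{n-t}(x_t)\le r_\beta(x_t,a_t)+n\eta_\beta+Q_{a_t}f_{n-t-1}(x_t).$$
Summing and using (1), we obtain
$$f_n(x)\le E\sum_{t<\theta}r_\beta(x_t,a_t)+n^2\eta_\beta=g_\beta(x)-Eg_\beta(x_\theta)+n^2\eta_\beta.$$
Letting $\beta\to1$ along the subsequence gives $f_n\le F$. Thus $f=\lim f_n$ is Borel, with values in $[0,F]$.

For each $x$, some action $a$ attains the minimum in (14) for infinitely many $n$. For these $n$ we have $n\,d(x,a)\le F+1$, so $a\in A(x)$. Passing to the limit along them gives
$$f(x)\ge c(x,a)-\gamma(x)+Q_af(x),$$
which proves (3).

Theorem 1 now identifies $\gamma$ with the optimal average cost, and gives (a) and (b). The limit does not depend on the sequence, so (c) follows. Q.E.D.

**COROLLARY.** *Condition (I), and hence the conclusion of Theorem 3, holds in each of the following cases.*

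(i) *The value of perfect information $I_\beta(x)=g_\beta(x)-\sum_sx_sv_\beta(s)$ is bounded in $x$ and $\beta$. This is so, in particular, if $g_\beta(x)-g_\beta(y)$ is uniformly bounded.*

(ii) *For every action $a$ there is an action $a'$, with the same law of motion and arbitrary cost, under which every possible signal is private.*

(iii) *There are disjoint nonempty sets $Z_1,\dots,Z_r\subset S$, $r\ge0$, with union $Z$, such that:*

- *for $s\in Z_i$ and every $a$, the set of successors of $(s,a)$ is $Z_i$;*
- *the convex hulls of the sets $\{q^m(\cdot/s,a):s\in Z_i,\ a\in A\}$ are pairwise disjoint;*
- *for $s\in R$ and every $a$, some signal $m$ satisfies $S_{am}=\{s\}$ or $s\in S_{am}\subset Z$.*

The hypothesis of [11] forces $q^s>0$, so it falls under (iii) with $r=1$ and $Z=S$. The case $r=0$ says that $q^m$ itself is revealing. It includes all completely observed finite processes.

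**PROOF.** In (i) and (ii), refine every signal by attaching the new state to it. In case (i), (1) gives
$$\hat Q_ag_\beta\ge Q_ag_\beta-\sup I_\beta\ge g_\beta-1-\sup I_\beta.$$
In case (ii), $\hat Q_ag_\beta=Q_{a'}g_\beta\ge g_\beta-1$.

In case (iii), attach the state only when $S_{am}\subset Z$. This refinement is revealing. As in (i), it suffices to bound $I_\beta$ on $P(Z)$, and there is nothing to prove if $r=0$.

On a single $Z_i$ we use the usual concavity argument (compare [10]). Let $y$ minimize $g_\beta$ on $P(Z_i)$. Extend $W=g_\beta-g_\beta(y)$ homogeneously to nonnegative vectors on $Z_i$. This function is nonnegative and superadditive, hence nondecreasing.

For $a=\pi_\beta(y)$, (1) gives $Q_aW(y)\le1$. For $x\in P(Z_i)$, the law of the next state from $x$ under $a$ is at most $1/\kappa$ times that from $y$. So $Q_aW(x)\le1/\kappa$, and
$$0\le W(x)\le D:=1+1/\kappa.$$

Now write $x\in P(Z)$ as $\sum_i\lambda_ix^i$ with $x^i\in P(Z_i)$. Update each $x^i$ by the operators $T_{am}$, obtaining $x^i_t$. At time $t\ge1$, choose an index $j$ whose convex hull is nearest to the empirical distribution of $m_1,\dots,m_t$, and play $\pi_\beta(x_t^j)$. At time 0 take $j=1$.

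If the initial law is $x^i$, the conditional law of each signal given the past lies in the $i$-th hull. By Azuma's inequality, the probability of choosing $j\ne i$ decreases exponentially in $t$, uniformly in $\beta$. So the expected number of wrong choices is at most a constant $D'$.

The excess of the discounted cost over $g_\beta(x^i)$ is the expected discounted sum of the terms
$$r_\beta(x_t^i,a_t)+Q_{a_t}g_\beta(x^i_t)-g_\beta(x_t^i).$$
These vanish at correct choices and are at most $1+D$ otherwise. Hence $g_\beta(x)\le\sum_i\lambda_ig_\beta(x^i)+(1+D)D'$, and so $I_\beta(x)\le D+(1+D)D'$. Q.E.D.

**REMARK.** Equality cannot be required in (3), even if every state has a private signal and $\gamma$ is constant.

Let $S=\{1,2,3\}$. The signal is the new state or a blank, each with probability $1/2$. There are two actions, whose costs we leave unnormalized.

| state | wait | harvest |
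|---|---|---|
| 1 | stay; cost $1$ | go to 2; cost $-3$ |
| 2 | go to 1 or 2 with probability $1/2$ each; cost $1$ | go to 3; cost $0$ |
| 3 | stay; cost $0$ | stay; cost $0$ |

For $1\le k\le\infty$, let $\omega_k$ harvest after the signal 1, harvest *blindly* after $k$ consecutive waits with blank signals, and wait otherwise. Put $h_t=-3$ if $s_t=m_t=1$, $h_t=-1$ if $s_t=1$ and $m_t$ is blank, and $h_t=0$ otherwise. Here $m_0$ counts as blank. Under $\omega_k$, the conditional mean of $c(s_t,a_t)+h_{t+1}-h_t$ is $-2$ at a blind harvest in state 1, and is 0 at all other stages. Taking $k=\infty$ gives $\gamma\le0$.

For the reverse inequality, start the policy of Theorem 3 at a unit mass. Suppose first that it never reaches state 3 from $e_2$. Then in states 1 and 2 it harvests only at $e_1$, and its average cost is 0 or 1. Otherwise $e_2$ is visited only finitely often. The information then ends at $e_3$, or at $e_1$ with perpetual waiting. Thus $\gamma(e_s)\ge0$ for all $s$, and concavity gives $\gamma\equiv0$.

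Now use $\omega_k$, $k<\infty$, from $e_2$. Almost surely there are infinitely many blind harvests, and each is made in state 2 with probability at most $2^{-k}$. So with probability at least $1/2$, the first $2^{k-1}$ of them are all made in state 1. The upper limit of the expected $n$-stage cost is therefore at most $3-2^{k-1}$.

A bounded solution of $f=\min_a\{c+Q_af\}$ would bound all these costs below by $-2\|f\|_\infty$. Hence the optimality equation of [11] has no bounded solution in this model.

## 4. Measuring systems which always admit an optimal policy

We now fix $S$, $M$ and a measuring system $q^m(m/s)$ which, as in [11], does not depend on the action.

**THEOREM 4.** *The following are equivalent.*

(a) *Every state has a private signal.*

(b) *For every finite $A$, every $q^s$ and every $c$, there is an optimal stationary I-policy.*

*Unless $N=2$ and $q^m(\cdot/1)=q^m(\cdot/2)$, they are also equivalent to the following.*

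(c) *For every finite $A$, every $q^s$ and every $c$, there is an optimal policy, possibly randomized and history dependent.*

**PROOF.** Case (iii) of the Corollary with $r=0$ shows that (a) implies (b). Clearly (b) implies (c). Suppose now that state 1 has no private signal, so that $N\ge2$.

Assume first that the laws $q^m(\cdot/s)$ are not all equal. Choose a probability $\mu$ with support $S\setminus\{1\}$ such that
$$\bar q=\sum_s\mu_sq^m(\cdot/s)\ne q^m(\cdot/1).$$
Every signal possible in state 1 has positive probability under $\bar q$. Take two actions.

- *Wait* keeps state 1 fixed at cost 1. From any other state it draws the next state from $\mu$, at cost 0.
- *Quit* sends every state to 1, at cost $1/2$.

Let $x=(e_1+\mu)/2$. While the controller waits, the signals are independent with law $q^m(\cdot/1)$ from $e_1$, and with law $\bar q$ from $\mu$. A long finite wait distinguishes these cases with arbitrarily small error. The controller can then quit forever in the first case and wait forever in the second. Hence $\inf_\omega G(x,\omega)\le1/4$.

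Fix any policy, as it acts for the initial information $x$. From $e_1$, every stage costs at least $1/2$. If from $\mu$ the policy eventually quits with probability $\varepsilon>0$, then $G(x,\omega)\ge1/4+\varepsilon/4$. If it almost surely never quits from $\mu$, the same holds from $e_1$, because every finite waiting history possible from $e_1$ is possible from $\mu$. In that case $G(x,\omega)=1/2$. No policy is optimal, so (b) and (c) fail.

Assume next that all the laws $q^m(\cdot/s)$ are equal, so that the signals carry no information. We use a waiting example of a familiar kind.

- *Wait* costs 1, moves state 2 to state 1 with probability $1/2$, and otherwise leaves the state unchanged.
- *Go* costs 0 in state 1 and costs 1 elsewhere. It moves state 2 to state 3 if $N\ge3$, and otherwise leaves the state unchanged.

From $e_2$, waiting $k$ times and then going forever has average cost $2^{-k}$. So the infimum is 0.

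If $N\ge3$, a first use of *go* at time $k$ traps the system in state 3 with probability $2^{-k}$, while waiting forever costs 1. Every policy therefore has positive average cost, and (b) and (c) fail.

If $N=2$, *go* leaves the information unchanged. A stationary I-policy thus either waits forever or goes forever from some finite time on. Its average cost is positive, and (b) fails. Q.E.D.

## References

[1] ASADI, A., CHATTERJEE, K. and LURIE, D.: *The complexity of approximating the value in revealing POMDPs with long-run average objectives.* arXiv:2609.01099 (2026).

[2] BATHER, J.: *Optimal decision procedures for finite Markov chains. Part I: Examples.* Adv. Appl. Probab. **5** (1973), 328–339.

[3] BELLY, M., FIJALKOW, N., GIMBERT, H., HORN, F., PÉREZ, G. A. and VANDENHOVE, P.: *Revelations: a decidable class of POMDPs with omega-regular objectives.* Proc. AAAI **39** (2025).

[4] BLACKWELL, D.: *Discrete dynamic programming.* Ann. Math. Statist. **33** (1962), 719–726.

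[5] BORKAR, V. S.: *Average cost dynamic programming equations for controlled Markov chains with partial observations.* SIAM J. Control Optim. **39** (2000), 673–681.

[6] CHATTERJEE, K., SAONA, R. and ZILIOTTO, B.: *Finite-memory strategies in POMDPs with long-run average objectives.* Math. Oper. Res. **47** (2022), 100–119.

[7] DEMIRCI, Y. E., KARA, A. D. and YÜKSEL, S.: *Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations.* SIAM J. Control Optim. **62** (2024), 2859–2883.

[8] FERNÁNDEZ-GAUCHERAND, E., ARAPOSTATHIS, A. and MARCUS, S. I.: *Remarks on the existence of solutions to the average cost optimality equation in Markov decision processes.* Systems Control Lett. **15** (1990), 425–432.

[9] HSU, S.-P.: *Coupled projective accessibility for average-cost POMDPs.* arXiv:2612.09528 (2026).

[10] HSU, S.-P., CHUANG, D.-M. and ARAPOSTATHIS, A.: *On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion.* Systems Control Lett. **55** (2006), 165–173.

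[11] KURANO, M.: *On the existence of an optimal stationary I-policy in non-discounted Markovian decision processes with incomplete state information.* Bull. Math. Statist. **17** (1977), 75–81.

[12] PLATZMAN, L. K.: *Optimal infinite-horizon undiscounted control of finite probabilistic systems.* SIAM J. Control Optim. **18** (1980), 362–380.

[13] ROSENBERG, D., SOLAN, E. and VIEILLE, N.: *Blackwell optimality in Markov decision processes with partial observation.* Ann. Statist. **30** (2002), 1178–1193.

[14] ROSS, S. M.: *Arbitrary state Markovian decision processes.* Ann. Math. Statist. **39** (1968), 2118–2122.

[15] SAWARAGI, Y. and YOSHIKAWA, T.: *Discrete-time Markovian decision processes with incomplete state observation.* Ann. Math. Statist. **41** (1970), 78–86.

[16] SCHÄL, M.: *Average optimality in dynamic programming with general state space.* Math. Oper. Res. **18** (1993), 163–172.
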